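# Happy That We Are Happy: The Complexity of Common Happiness and Sadness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The article extends Azimipour and Naumov's logic of happiness and sadness with common happiness and common sadness, defined by the same iteration as common knowledge. For three or more agents, satisfiability is EXPSPACE-complete and the finite model property fails. For two agents, and more generally when all common emotions concern a single group, satisfiability is EXPTIME-complete and models of exponential size suffice.

## 1. Introduction

People who celebrate together are happy about the occasion, about each other's happiness, and about the fact that this happiness is shared. Von Scheve and Ismer discuss collective emotions informally [15]. Logical accounts have mostly dealt with the emotions of individuals. Adam, Herzig, and Longin formalize a psychological theory of such emotions [1]. Lorini and Schwarzentruber study counterfactual emotions [11].

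Azimipour and Naumov define happiness and sadness through knowledge and preferences and propose axioms for them [2]. Their examples nest these modalities up to three times: one agent is happy that the other is happy that the first is happy. In this article we ask what happens if the nesting never stops. A group has *common happiness* about $\varphi$ if everyone in it is happy about $\varphi$, everyone is happy that everyone is happy about $\varphi$, and so on. Common sadness is defined likewise. Is reasoning about common emotions decidable, and is it harder than reasoning about common knowledge?

Halpern and Moses show that the logic of common knowledge is EXPTIME-complete for two or more agents [8]. It stays in EXPTIME, with models of exponential size, when a formula mentions several groups [4]. Those arguments do not carry over. Happiness is not monotone, and common happiness compares the lengths of paths in unrelated parts of a model. Fan, Grossi, Kooi, Su, and Verbrugge iterate another non-monotone modality, "knowing whether" [5]. Chatterjee and Doyen study model checking for a temporal logic that compares lengths of paths [3]. We know of no earlier work on the infinite iteration of the emotions of [2], or on the complexity of that logic.

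We add common emotions to the language of [2] and prove the following.

1. Satisfiability is in EXPSPACE for any number of agents (Theorem 1).
2. With three agents, the finite model property fails and satisfiability is EXPSPACE-hard (Theorems 2 and 3). Both proofs use only the common happiness of two nested groups about a single propositional variable.
3. If common emotions are used for at most one group of two or more agents, then satisfiability is EXPTIME-complete and models of exponential size suffice (Theorem 4). This covers the whole two-agent language, as well as the language of [2].

Thus, common happiness of one group has the same complexity as common knowledge. A second group, which is harmless for knowledge, raises the complexity to exponential space.

Sections 2 and 3 give the definitions, and Section 4 illustrates them. Section 5 replaces preferences with distance functions. Sections 6, 7, and 8 prove the three results in the order listed. Section 9 concludes.

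## 2. Epistemic Models with Preferences

We fix a countable set of agents and a countably infinite set of propositional variables. A *group* is a finite nonempty set of agents. The models are those of [2].

**Definition 1.** An epistemic model with preferences consists of a set $W$ of worlds, a set $\pi(p)\subseteq W$ for each variable $p$, and, for each agent $a$, an equivalence relation $\sim_a$ and a strict partial order $\prec_a$ on $W$.

An *$a$-class* is an equivalence class of $\sim_a$. Worlds $u,v$ are *$G$-neighbors* if $u\sim_a v$ for some $a\in G$. A set $X\subseteq W$ is an *$a$-cut* if $u\prec_a v$ whenever $u\notin X$ and $v\in X$.

## 3. Syntax and Semantics

The language is given by the grammar
$$\varphi::=p\mid\neg\varphi\mid\varphi\to\varphi\mid \mathsf N\varphi\mid \mathsf K_a\varphi\mid \mathsf H_a\varphi\mid \mathsf S_a\varphi\mid \mathsf H^*_G\varphi\mid \mathsf S^*_G\varphi ,$$
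where group $G$ is written as a list. Only the last two modalities are new. The letter $\mathsf E$ stands for $\mathsf H$ or $\mathsf S$. We write $\mathsf K_G\varphi$ for $\bigwedge_{a\in G}\mathsf K_a\varphi$ and $\mathsf E_G\varphi$ for $\bigwedge_{a\in G}\mathsf E_a\varphi$. A bar denotes the dual modality, as in $\overline{\mathsf N}=\neg\mathsf N\neg$.

**Definition 2.** Let $[\![\varphi]\!]=\{w\mid w\Vdash\varphi\}$. Variables and Boolean connectives are interpreted as usual, and

1. $w\Vdash\mathsf N\varphi$ if $[\![\varphi]\!]=W$,
2. $w\Vdash\mathsf K_a\varphi$ if $[\![\varphi]\!]$ contains the $a$-class of $w$,
3. $w\Vdash\mathsf H_a\varphi$ if $w\Vdash\mathsf K_a\varphi$, set $[\![\varphi]\!]$ is an $a$-cut, and $[\![\varphi]\!]\ne W$,
4. $w\Vdash\mathsf S_a\varphi$ if $w\Vdash\mathsf K_a\varphi$, set $[\![\neg\varphi]\!]$ is an $a$-cut, and $[\![\varphi]\!]\ne W$,
5. $w\Vdash\mathsf E^*_G\varphi$ if $w\Vdash(\mathsf E_G)^n\varphi$ for every $n\ge1$.

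Items 1–4 restate the semantics of [2]. Let $d_{G,\varphi}(w)$ be the least number of steps between $G$-neighbors that lead from $w$ to a world where $\varphi$ is false. It is $\infty$ if no such world can be reached.

**Lemma 1.** *Let $d=d_{G,\varphi}$. Then $w\Vdash\mathsf H^*_G\varphi$ iff*

- *(a) $d(w)=\infty$,*
- *(b) $d(u)<d(v)$ implies $u\prec_a v$, for all $u,v\in W$ and all $a\in G$,*
- *(c) $[\![\varphi]\!]\neq W$.*

*The same holds for $\mathsf S^*_G$ with $v\prec_a u$ in condition (b).*

*Proof.* If (c) fails, then $\mathsf H_G\varphi$ is false everywhere. Assume (c), and let $X_n=\{u\mid d(u)>n\}=[\![(\mathsf K_G)^n\varphi]\!]$. By induction on $n$, set $[\![(\mathsf H_G)^n\varphi]\!]$ equals $X_n$ if $X_0,\dots,X_{n-1}$ are $a$-cuts for all $a\in G$, and is empty otherwise. Condition (b) says that all the sets $X_n$ are such cuts, and (a) says that $w$ belongs to all of them. For sadness, the complements of the sets $X_n$ must be cuts. ⊠

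For $G=\{a\}$ we have $X_1=X_2=\cdots$. Hence, $\mathsf E^*_{\{a\}}\varphi$ is equivalent to $\mathsf E_a\mathsf E_a\varphi$.

## 4. Endless Thanks Scenario

We combine the gift scenario of [2] with Rubinstein's electronic mail game [14]. Alice mails a gift to Bob, Bob mails his thanks, Alice thanks him for his thanks, and so on until something is lost. In world $n$, exactly $n$ items are delivered. In one further world, $\infty$, the gift is handed over in person.

Alice's classes are $\{0,1\},\{2,3\},\dots$ and $\{\infty\}$. Bob's classes are $\{0\},\{1,2\},\{3,4\},\dots$ and $\{\infty\}$. Variable $p$, "Bob has the gift", is false only in world $0$. Let $G$ consist of the two agents.

**Proposition 1.** *$w\Vdash\mathsf H^*_Gp$ iff $w=\infty$ and both agents have the preferences $0\prec1\prec2\prec\dots\prec\infty$.*

*Proof.* Apply Lemma 1, noting that $d_{G,p}(w)=w$. ⊠

The next proposition shows that common knowledge of everyone's happiness does not imply common happiness.

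**Proposition 2.** *Suppose that both agents prefer every other world to $0$ and have no further preferences. Then $\infty\Vdash(\mathsf K_G)^n\mathsf H_Gp$ for all $n$, but $\infty\nVdash\mathsf H_G\mathsf H_Gp$.*

*Proof.* We have $[\![\mathsf H_Gp]\!]=\{2,3,\dots,\infty\}$. World $\infty$ is its own only neighbor, which gives the first statement. This set is not a cut because $1\not\prec2$, which gives the second. ⊠

## 5. Ladders

In this section we eliminate preferences. We call a formula *epistemic* if its only modalities are $\mathsf N$ and $\mathsf K_a$.

**Definition 3.** A *ladder* is a tuple $(G,\varepsilon,p,q)$ of a group, a sign $\varepsilon\in\{1,-1\}$, and two variables. A *height function* for it, with *top* $m\in\{1,2,\dots,\infty\}$, is a function $h:W\to\mathbb N\cup\{\infty\}$ such that $h\le m$ and

- (H1) $h(w)=0$ iff $w\nVdash p$, and $h(w)=m$ iff $w\Vdash q$,
- (H2) $h(u)\le h(v)+1$ for all $G$-neighbors $u,v$,
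- (H3) each world $w$ with $0<h(w)<m$ has a $G$-neighbor of height $h(w)-1$.

The worlds with $0<h(w)<m$ are called *inner*.

Given (H1), condition (H2) yields $h\le d_{G,p}$, and (H3) yields equality wherever $h<m$. It follows that the three conditions together are equivalent to
$$h=\min(d_{G,p},m)\quad\text{and}\quad[\![q]\!]=\{w\mid d_{G,p}(w)\ge m\}.\tag{1}$$

To *normalize* $h$ is to replace $m$ with the least top that gives the same set $[\![q]\!]$. This changes no comparison between heights. After normalization, every integer strictly between $0$ and the top is attained. In particular, the top is then finite if the finite heights are bounded.

A ladder is *short* if $|G|=1$ and $p=q$. Its normalized height function is the indicator of $[\![p]\!]$, for which (H2) and (H3) hold trivially.

**Definition 4.** A *specification* consists of an epistemic formula $\theta$, finitely many ladders $(G_i,\varepsilon_i,p_i,q_i)$, and finitely many *exclusions* $(a,\rho)$, where $a$ is an agent and $\rho$ is an epistemic formula. A *realization* is a model without preferences, together with height functions $h_i$, such that, for $g_i=\varepsilon_ih_i$,

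- (R1) $\theta$ is true in some world,
- (R2) if $G_i\cap G_j\ne\varnothing$ and $g_i(u)<g_i(v)$, then $g_j(u)\le g_j(v)$,
- (R3) for each exclusion $(a,\rho)$, there are worlds $u\nVdash\rho$ and $v\Vdash\rho$ such that $g_i(v)\le g_i(u)$ whenever $a\in G_i$.

In a realization, let $u<_av$ if $g_i(u)<g_i(v)$ for some $i$ with $a\in G_i$. By (R2), $u<_av$ implies $g_j(u)\le g_j(v)$ for all $j$ with $a\in G_j$. Hence, $<_a$ is a strict partial order. Condition (R3) says that $[\![\rho]\!]$ is not a cut of this order.

**Lemma 2.** *There is a nondeterministic polynomial-time procedure that turns a formula $\varphi$ into a specification, with the following properties.*

1. *If $\varphi$ is satisfiable, then some output has a realization.*
2. *Each realization of an output, with the preferences $<_a$, satisfies $\varphi$ in some world.*
3. *Each ladder of an output is short, or its group occurs in $\varphi$ and has at least two agents.*

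*Proof.* First replace each $\mathsf E^*_{\{a\}}$ with $\mathsf E_a\mathsf E_a$. Introduce a fresh variable $p_\chi$ for every subformula $\chi$. Formula $\theta$ is a conjunction that includes $p_\varphi$. If the main connective of $\chi$ is not an emotion, then $\theta$ also includes $\mathsf N(p_\chi\leftrightarrow\chi')$, where $\chi'$ is $\chi$ with its immediate subformulae replaced by their variables.

Now let $\chi$ be $\mathsf E^*_G\psi$ or $\mathsf E_a\psi$. In the latter case, put $G=\{a\}$. For happiness, let $\varepsilon=1$ and $\varepsilon\rho=\rho$. For sadness, let $\varepsilon=-1$ and $\varepsilon\rho=\neg\rho$. The procedure adds one of the following to the specification:

- (i) $\mathsf N\neg p_\chi$ and $\mathsf Np_\psi$;
- (ii) $\mathsf N\neg p_\chi$ and an exclusion $(a,\varepsilon p_\psi)$ with $a\in G$;
- (iii) for $\mathsf E_a\psi$ only: $\neg\mathsf Np_\psi$, $\mathsf N(p_\chi\leftrightarrow\mathsf K_ap_\psi)$, and the ladder $(G,\varepsilon,p_\psi,p_\psi)$;
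- (iv) for $\mathsf E^*_G\psi$ only: $\neg\mathsf Np_\psi$, $\mathsf N(p_\chi\to\mathsf K_Gp_\chi)$, and the ladder $(G,\varepsilon,p_\psi,p_\chi)$;
- (v) for $\mathsf E^*_G\psi$ only: $\mathsf N\neg p_\chi$, a ladder $(G,\varepsilon,p_\psi,q)$ with fresh $q$, and an exclusion $(a,\varepsilon\mathsf K_Gq)$ with $a\in G$.

Item 3 is clear. For item 2, we show $[\![p_\chi]\!]=[\![\chi]\!]$ by induction on $\chi$. All cases except (iv) and (v) follow directly from Definition 2. Let $d=d_{G,\psi}$.

In case (iv), the set $[\![p_\chi]\!]=\{d\ge m\}$ is closed under $G$-neighbors, so it equals $\{d=\infty\}$. Thus, the height function orders the worlds as $d$ does, and Lemma 1 applies. In case (v), we have $[\![\mathsf K_Gq]\!]=\{d\ge m+1\}$ by (1). The exclusion then refutes condition (b) of Lemma 1, so $[\![\chi]\!]=\varnothing$.

For item 1, take a model of $\varphi$ and interpret each $p_\chi$ as $[\![\chi]\!]$. Use the first applicable rule below.

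- If $\psi$ is true everywhere, choose (i).
- If $[\![\varepsilon\psi]\!]$ is not an $a$-cut for some $a\in G$, choose (ii).
- If $\chi$ is $\mathsf E_a\psi$, choose (iii).
- If condition (b) of Lemma 1 holds, choose (iv) with top $\infty$.
- Take the least $m\ge1$ such that $[\![\varepsilon(\mathsf K_G)^m\psi]\!]$ is not an $a$-cut for some $a\in G$. Choose (v) with top $m$ and $[\![q]\!]=\{d\ge m\}$.

With these choices, $<_a$ is contained in $\prec_a$. Hence, (R2) holds because $\prec_a$ is asymmetric. Condition (R3) holds because a set that is not a cut of $\prec_a$ is not a cut of $<_a$. ⊠

For a given specification, let $k$ be the total number of ladders and exclusions. Let $\Sigma$ consist of the variables $p_i,q_i$ and all subformulae of $\theta$ and of the exclusions. We consider only the agents that occur in the specification, and we may assume that there is at least one.

An *atom* is a subset of $\Sigma$ that respects the Boolean connectives and contains $\psi$ whenever it contains $\mathsf N\psi$ or $\mathsf K_a\psi$. The *type* of a world is the atom of formulae true in it. We write $t\approx_at'$ if atoms $t,t'$ contain the same formulae $\mathsf K_a\psi$.

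Let $\Box$ be $\mathsf N$ or $\mathsf K_a$. A set of atoms is *complete for $\Box$* if its members contain the same formulae $\Box\psi$ and, for each $\Box\psi\in\Sigma$ that they omit, some member omits $\psi$. When worlds are labeled with atoms, an $a$-class is *complete* if its set of labels is complete for $\mathsf K_a$. The next lemma is standard and follows by induction on formulae.

**Lemma 3.** *Suppose that all classes are complete, the set of all labels is complete for $\mathsf N$, and variables are interpreted according to the labels. Then the type of each world is its label.* ⊠

## 6. Decidability of Common Emotions

Ladders of disjoint groups can vary independently, so the heights of a world form a point of a multidimensional grid. We show that a realization can nevertheless be described by finitely many subsets of the real line.

A *marked atom* is an atom together with a set of *marks* $(a,i)$, where $a\in G_i$. Informally, such a mark says that the $a$-class contains a world of smaller $i$-th height.

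**Definition 5.** A *chart* consists of a set $\mathcal T$ of marked atoms, a nonempty set $T_i\subseteq\mathbb R$ for each ladder, and a nonempty set $P_{a,t}\subseteq\mathbb R$ for each agent $a$ and each $t\in\mathcal T$. Let $\eta_i(x)\in\mathbb N\cup\{\infty\}$ be the number of points $z\in T_i$ with $\varepsilon_iz<\varepsilon_ix$. We require the following.

- (C1) Set $\mathcal T$ is complete for $\mathsf N$, and some member contains $\theta$. Each member that contains $p_i$ but not $q_i$ has a mark $(a,i)$.
- (C2) $\eta_i(z)$ is finite for each $z\in T_i$.
- (C3) If $x\in P_{a,t}$ and $a\in G_i$, then $x\notin T_i$. Moreover, $\eta_i(x)=0$ iff $p_i\notin t$, and $\eta_i(x)=|T_i|$ iff $q_i\in t$.
- (C4) Each $x\in P_{a,t}$ is the $a$-coordinate of a *$t$-tuple*. This is a choice of $x_b\in P_{b,t}$ for every agent $b$ such that $\eta_i(x_b)=\eta_i(x_c)$ whenever $b,c\in G_i$.
- (C5) For each agent $a$, each pair $(t,x)$ with $x\in P_{a,t}$ belongs to a set of at most $|\Sigma|+k+1$ such pairs whose atoms are complete for $\mathsf K_a$. For each $i$ with $a\in G_i$, the points of this set satisfy $\eta_i(y)\le\eta_i(y')+1$, and each member with mark $(a,i)$ has a greater value of $\eta_i$ than some other member.
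- (C6) For each exclusion $(a,\rho)$, there are $x\in P_{a,t}$ and $y\in P_{a,t'}$ with $\rho\notin t$ and $\rho\in t'$ such that $\varepsilon_i\eta_i(y)\le\varepsilon_i\eta_i(x)$ whenever $a\in G_i$.

The next proof uses the classical construction of a utility function by summing weights (see [6]). Using the same weights for all agents puts their shared cuts at the same points of the line.

**Lemma 4.** *If a specification has a realization, then it has a chart.*

*Proof.* Normalize the height functions, and let $m_i$ be their tops. The *profile* of a world $w$ is the tuple of all its heights. There are countably many profiles. Give those that occur positive weights with a finite sum. For $X\subseteq W$, let $\mu(X)$ be the total weight of the profiles that occur in $X$. Define
$$x_a(w)=\mu(\{v\mid v<_aw\})+\tfrac12\mu(\{w\}).$$

For each integer $0\le n<m_i$, let $D_{i,n}$ be $\{h_i\le n\}$ if $\varepsilon_i=1$, and $\{h_i>n\}$ otherwise. Let $T_i$ be the set of the numbers $\mu(D_{i,n})$. Since all inner heights are attained, $\varepsilon_i\mu(D_{i,n})$ strictly increases with $n$. This gives (C2) and $|T_i|=m_i$.

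Let $a\in G_i$ and $D=D_{i,n}$. Every world in $D$ is $<_a$-below every world outside $D$. Thus, $w\notin D$ implies $x_a(w)>\mu(D)$. If $w\in D$, then each $v<_aw$ belongs to $D$ and has a profile different from that of $w$. Hence, $x_a(w)<\mu(D)$. Therefore,
$$x_a(w)\notin T_i\quad\text{and}\quad\eta_i(x_a(w))=h_i(w).\tag{2}$$

Add the mark $(a,i)$ to the type of $w$ if $a\in G_i$ and $h_i(v)<h_i(w)$ for some $v\sim_aw$. Let $\mathcal T$ be the set of the marked types that occur. Let $P_{a,t}$ consist of the numbers $x_a(w)$ for the worlds $w$ of marked type $t$.

Condition (C1) follows from (R1) and (H3). Conditions (C3), (C4), and (C6) follow from (2), (H1), and (R3). For (C5), select from the $a$-class of $w$ the world $w$ itself, a world refuting $\psi$ for each false $\mathsf K_a\psi\in\Sigma$, and a world of least height $h_i$ for each $i$. Then apply (2) and (H2). ⊠

**Lemma 5.** *If a specification has a chart, then it has a realization.*

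*Proof.* Each world will carry a label $t\in\mathcal T$ and a $t$-tuple. Start with one world for each such pair and with no classes.

Repeat the following step $\omega$ times. For each world $w$ and each agent $a$ such that $w$ has no $a$-class yet, apply (C5) to the label and the $a$-coordinate of $w$. For every other pair $(t',y)$ in the resulting set, use (C4) to create a fresh world with label $t'$ and $a$-coordinate $y$. These worlds and $w$ form an $a$-class.

In the end, each world has exactly one class for each agent. By Lemma 3, the labels are the types, which gives (R1).

Let $h_i(w)$ be the value of $\eta_i$ at the $a$-coordinate of $w$, for any $a\in G_i$. By the definition of a $t$-tuple, the choice of $a$ does not matter. With top $|T_i|$, condition (H1) follows from (C3), condition (H2) from (C5), and condition (H3) from (C1) and (C5).

If $a\in G_i\cap G_j$, then $g_i$ and $g_j$ are both nondecreasing functions of the $a$-coordinate. This gives (R2). Finally, (R3) follows from (C6) and (C4). ⊠

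In temporal logic over $(\mathbb R,<)$, variables denote arbitrary sets of reals. Formula $\mathrm{Until}(\alpha,\beta)$ holds at $x$ if $\alpha$ holds at some $y>x$ and $\beta$ holds throughout $(x,y)$. Connective $\mathrm{Since}$ is its mirror image. Reynolds proves that satisfiability in this logic is in PSPACE [13].

**Lemma 6.** *Given a specification and a set $\mathcal T$ satisfying (C1), one can construct a temporal formula that is satisfiable over $\mathbb R$ iff $\mathcal T$ extends to a chart. The construction takes time exponential in the size of the specification.*

*Proof.* We use the sets $T_i$ and $P_{a,t}$ as variables. The operators "somewhere before", "somewhere after", and "everywhere" are definable, so nonemptiness is expressible.

Let $\varepsilon_i=1$; the other sign is symmetric. By the Bolzano–Weierstrass theorem, (C2) holds iff $T_i$ is bounded below and no accumulation point of $T_i$ is less than or equal to a member of $T_i$. This is expressible, because a point is not an accumulation point iff it satisfies
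$$\mathrm{Until}(\top,\neg T_i)\wedge\mathrm{Since}(\top,\neg T_i).$$
Given (C2), each of the two equations in (C3) says that $T_i$ has no points on one side of $x$. Thus, (C3) is also expressible.

Call a condition on reals *simple* if it is built using $\wedge$, $\vee$, and $\exists$ from the statements $y<z$, $y=z$, $y\in P_{a,t}$, $y\in T_i$, and "no point of $T_i$ lies strictly between $y$ and $z$". For $y,z\notin T_i$, condition (C2) gives the following equivalences.

- $\eta_i(y)=\eta_i(z)$ iff no point of $T_i$ lies between $y$ and $z$.
- $\varepsilon_i\eta_i(y)<\varepsilon_i\eta_i(z)$ iff $y<z'<z$ for some $z'\in T_i$.
- Each of $\eta_i(y),\eta_i(z)$ is at most the other plus one iff, for some real $z'$, no point of $T_i$ lies strictly between $y$ and $z'$ or strictly between $z'$ and $z$.

Hence, once the marked atoms are chosen, the existence statements in (C4)–(C6) are simple conditions of polynomial length on the point $x$. There are exponentially many choices of the atoms.

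Move the quantifiers of such a condition to the front. Split it into cases according to the order of its variables and a disjunct of its disjunctive normal form. There are exponentially many cases. Each asserts the existence of points $z_1<\dots<z_r$, one of which is $x$, such that each point and each interval between consecutive points satisfies a given conjunction of literals. Nested $\mathrm{Until}$ formulae express the part to the right of $x$, and nested $\mathrm{Since}$ formulae express the part to the left. Both have polynomial length. ⊠

**Theorem 1.** *Satisfiability in the logic of common happiness and sadness is in EXPSPACE.*

*Proof.* Go through all outputs of Lemma 2 and all sets $\mathcal T$ satisfying (C1). Apply Reynolds' algorithm to the formula of Lemma 6. This is correct by Lemmas 2, 4, and 5. ⊠

## 7. The Case of Three Agents

Let $G=\{a,b\}$ and $A=\{a,b,c\}$, and let $f$ abbreviate $\neg\mathsf H^*_Ap$. In this section, *layer $n$* is the set of worlds where $d_{A,p}=n$. We construct a formula that makes each world of a finite layer display the number of its layer modulo $8$.

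We use variables $t_j$ and $q_j$, with indices modulo $8$. Formula $\mathrm{Clock}$ states that $\overline{\mathsf N}\mathsf H^*_Ap$ holds and that the following hold in every world, for every $j$:

- (A1) $\mathsf H^*_Gp\leftrightarrow\mathsf H^*_Ap$,
- (A2) exactly one of $t_0,\dots,t_7$ is true, and $\neg p\to t_0$,
- (A3) $t_j\to\mathsf K_A(t_{j-1}\vee t_j\vee t_{j+1})$,
- (A4) $f\wedge p\wedge t_j\to\overline{\mathsf K}_G(t_{j-1}\wedge\overline{\mathsf K}_c(t_{j-1}\wedge q_j))$,
- (A5) $q_j\to\neg t_j\wedge(t_{j+4}\vee\mathsf K_Gq_j)$.

**Lemma 7.** *In any model of $\mathrm{Clock}$, formula $f$ holds exactly in the finite layers, and every world of a finite layer $n$ satisfies $t_n$.*

*Proof.* Let $d=d_{A,p}$ and $d'=d_{G,p}$. Both $\mathsf H^*_Ap$ and $\mathsf H^*_Gp$ are true somewhere. By Lemma 1 and (A1), formula $f$ holds exactly where $d$ is finite, and also exactly where $d'$ is finite. Moreover,
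$$d'(u)<d'(v)\ \text{ implies }\ d(u)\le d(v),\tag{3}$$
since otherwise $u\prec_av\prec_au$.

We proceed by induction on $n$. The base case is (A2). Suppose that layer $n$ satisfies $t_n$. For $0\le r\le3$, a world of layer $n+r$ is $r$ steps away from layer $n$. By (A3), it satisfies $t_j$ for a unique integer $j\in[n-r,n+r]$, which we call its *reading*. All readings lie in $[n-3,n+3]$, so the readings of neighbors differ by at most one.

Assume that a world $w$ of layer $n+1$ has reading $j\in\{n-1,n\}$. By (A4), there are a $G$-neighbor $u$ of $w$ and a world $v\sim_cu$ such that both satisfy $t_{j-1}$ and $v\Vdash q_j$. By the induction hypothesis, neither is in layer $n$. Hence, $v$ is in one of the layers $n+1,n+2,n+3$, and its reading is $j-1$.

Follow a shortest path of $G$-neighbors from $v$ to a world where $p$ is false. By (3), the value of $d$ never increases along it. Thus, the path stays in the layers $n,\dots,n+3$ until it reaches layer $n$, where the reading is $n\ge j$. So there is a first world with reading $j$ on this part of the path.

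All earlier readings lie in $[n-3,j-1]\subseteq[j-3,j-1]$. Hence, no earlier world satisfies $t_{j+4}$. By (A5), variable $q_j$ propagates along the path to the world with reading $j$, which contradicts (A5). Therefore, the reading of $w$ is $n+1$. ⊠

Next, for $1\le L\le\infty$, we define a model $M_L$. Its worlds are arranged in levels, and each world of a finite level $n>0$ has a parent on level $n-1$.

- The *trunk* has one world on each finite level $n\le L$. Each is the parent of the next.
- For each finite $s$ with $1\le s\le L$, *branch $s$* has one world on each level $n$ with $\max(0,s-4)\le n<s$. Each is the parent of the next. If the lowest one has a positive level, then its parent is in the trunk.
- One more world has level $\infty$ and satisfies $t_0$.

A world of an even level forms an $a$-class with its children. A world of an odd level forms a $b$-class with its children. All remaining $a$-classes and $b$-classes are singletons. The $c$-classes are the levels.

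All agents prefer higher levels to lower ones. Variable $p$ is false exactly on level $0$. The worlds of a finite level $n$ satisfy $t_n$ and no other $t_j$. Variable $q_j$ holds exactly on the branches $s\equiv j\pmod 8$.

**Lemma 8.** *Model $M_L$ satisfies $\mathrm{Clock}$.*

*Proof.* Both $d_{G,p}$ and $d_{A,p}$ equal the level. By Lemma 1, both common happiness formulae hold exactly on level $\infty$. Conditions (A1)–(A3) follow.

For (A4), go from a world of level $n>0$ to its parent, and then to the highest world of branch $n$.

For (A5), note that no world of branch $s$ satisfies $t_s$. Also, only the world of level $s-4$ can have $G$-neighbors outside that branch, and it satisfies $t_{s+4}$. ⊠

**Theorem 2.** *With three or more agents, there is a satisfiable formula that has no finite model.*

*Proof.* Consider the formula
$$\mathrm{Clock}\wedge\mathsf N\bigwedge_j(f\wedge t_j\to\overline{\mathsf K}_c\overline{\mathsf K}_Gt_{j+1}).$$
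It holds in $M_\infty$, because the trunk meets every finite level. In any of its models, layer $0$ is nonempty by Lemma 1(c). Each world of layer $n$ is within two steps of a world satisfying $t_{n+1}$. By Lemma 7, that world is in layer $n+1$. Thus, all finite layers are nonempty. ⊠

In the next proof, the content of a tape cell is justified backwards by a tree of uniform depth. Jančar and Sawa use this idea for alternating automata over a one-letter alphabet [10]. Here, Lemma 7 enforces the uniform depth.

**Theorem 3.** *With three or more agents, satisfiability is EXPSPACE-complete.*

*Proof.* By Theorem 1, it suffices to prove hardness. Fix a deterministic machine that works in exponential space. In the standard way, represent its computation by a sequence of cyclic rows of $2^\kappa$ cells over a finite alphabet $\Gamma$, where $\kappa$ is polynomial in the length of the input. A rule $\delta:\Gamma^3\to\Gamma$ determines each cell from the three nearest cells of the previous row. The first row is a prefix of polynomial length followed by blanks. The machine accepts iff a symbol $s_{\rm acc}$, absent from the first row, ever appears.

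We use a variable for each $s\in\Gamma$, address bits $x_1,\dots,x_\kappa$, and variables $r,y_{-1},y_0,y_1$. For $e\in\{-1,0,1\}$, let the Boolean formula $\beta_{e,l}$ compute bit $l$ of the address plus $e$, modulo $2^\kappa$. Let the Boolean formula $\mathrm{Init}$ say that the current symbol is the initial content of the addressed cell. These formulae have polynomial length.

Our formula states that $\mathrm{Clock}$ and $\overline{\mathsf N}(f\wedge r\wedge s_{\rm acc})$ hold, and that the following hold in every world, for all $j,s,e,l$:

- (B1) exactly one symbol is true, and $r\wedge\neg p\to\mathrm{Init}$,
- (B2) $r\wedge p\wedge t_j\wedge s\to\bigvee_{\delta(s_{-1},s_0,s_1)=s}\ \bigwedge_e\overline{\mathsf K}_G(r\wedge t_{j-1}\wedge y_e\wedge s_e)$,
- (B3) $r\wedge t_j\wedge\beta_{e,l}\to\mathsf K_G(r\wedge t_{j-1}\wedge y_e\to x_l)$, and the same with $\neg\beta_{e,l}$ and $\neg x_l$.

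We show that this formula is satisfiable iff the machine accepts.

$(\Rightarrow)$ We claim that each $r$-world of a finite layer $n$ carries the true content of its cell at time $n$. For $n=0$, this is (B1). For $n>0$, the three worlds provided by (B2) lie in layer $n-1$ by Lemma 7. They have the correct addresses by (B3) and the correct symbols by the induction hypothesis. This proves the claim. Thus, $s_{\rm acc}$ appears in the computation.

$(\Leftarrow)$ Suppose that $s_{\rm acc}$ appears at time $L$. Add to $M_L$ a world of level $L$ that carries this symbol and its address. Recursively, for each added world of level $n>0$, add three fresh worlds of level $n-1$. They carry the three cells that determine it and are tagged by $y_{-1},y_0,y_1$ respectively.

These four worlds form an $a$-class if $n$ is odd and a $b$-class if $n$ is even. The remaining $a$-classes and $b$-classes of the added worlds are singletons. As before, the levels determine $\sim_c$, the preferences, and the variables $p$ and $t_j$. The added worlds satisfy $r$ and no $q_j$. The old worlds satisfy $\neg r$ and carry the blank symbol.

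The proof of Lemma 8 still applies, with any of the three lower worlds in the role of the parent. Conditions (B1)–(B3) hold by construction. ⊠

## 8. The Case of One Group

Fix a group $G$ with $|G|\ge2$ and a specification in which each ladder is short or has the group $G$. We call the ladders of the second kind *long*. In this section, "neighbor" means "$G$-neighbor". Let
$$\tau=2^{|\Sigma|},\qquad B=(\tau+2k+1)(6\tau+6).$$
Our main task is to show that tops greater than $B$ are never needed.

### 8.1. Properties of Long Ladders

**Lemma 9.** *In a realization, let worlds $u,v$ be inner for two long ladders $i,j$. Then the values of $g_i-g_j$ at $u$ and at $v$ differ by at most one.*

*Proof.* Let $\alpha=g_i(u)-g_i(v)$ and $\beta=g_j(u)-g_j(v)$, and suppose that $|\alpha-\beta|\ge2$. By (R2), $\alpha\beta\ge0$. By symmetry, we may assume that $0\le\beta\le\alpha-2$.

If $\varepsilon_j=1$, then $h_j(u)\ge\beta+1$. Starting from $u$, apply (H3) for ladder $j$ exactly $\beta+1$ times. We reach a world $u'$ with $g_j(u')<g_j(v)$. By (H2), $g_i(u')>g_i(v)$, which contradicts (R2).

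If $\varepsilon_j=-1$, then $h_j(v)\ge\beta+1$. The same number of steps from $v$ leads to a world $v'$ with $g_j(v')>g_j(u)$ and $g_i(v')<g_i(u)$. This again contradicts (R2). ⊠

We order vectors coordinatewise. A *chain* is a set of pairwise comparable vectors. A *segment* is the set of integer points of a line segment that is horizontal, vertical, or of slope one.

**Lemma 10.** *Consider a normalized realization with finite tops $m_i$. If $G_i\cap G_j\neq\varnothing$, then the set $R=\{(g_i(w),g_j(w))\mid w\in W\}$ is contained in a chain that is a union of at most six segments with endpoints in $R$.*

*Proof.* By (R2), set $R$ is a chain. It lies in the rectangle with opposite corners $(0,0)$ and $(\varepsilon_im_i,\varepsilon_jm_j)$. Points of $R$ in the interior of the rectangle exist only if both ladders are long. By Lemma 9, they lie on two adjacent diagonals, and the integer points of two adjacent diagonals form a chain.

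On each of these diagonals, add all integer points between interior points of $R$. Suppose that $z$ is added between $x\le y$. Any point of $R$ is below $x$, above $y$, or between them. In the last case it is interior, so it lies on the two diagonals. In all cases it is comparable with $z$. Thus, we still have a chain.

Next, on each of the four sides in turn, add all integer points between points of $R$. The same argument applies, because a point between two points of a side lies on that side. ⊠

### 8.2. Bridges and Caps

A set $F$ of atoms is *closed* if, for each $a\in G$, each $\approx_a$-class of $F$ is complete for $\mathsf K_a$. Two atoms are *connected* in $F$ if they are joined within $F$ by a sequence of $\approx_a$-steps with $a\in G$.

**Definition 6.** A *bridge* from $(t,a)$ to $(t',a')$ is a set of worlds labeled with atoms of $F$ and divided into levels $0,\dots,\lambda-1$, such that

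1. the first level is a single *entry* labeled $t$, and the last is a single *exit* labeled $t'$,
2. for each $b\in G$, the worlds are partitioned into $b$-classes, except that the entry has no $a$-class and the exit has no $a'$-class,
3. each class is complete and lies within two adjacent levels,
4. each world other than the entry has a neighbor on the previous level,
5. each world other than the exit has a neighbor on the next level.

A *cap* from $(t,a)$ is defined in the same way, but without an exit and without item 5.

**Lemma 11.** *Let $F$ be closed, $t\in F$, and $a\in G$.*

1. *There is a cap from $(t,a)$ with $2\tau+1$ levels.*
2. *Let $t'$ be connected to $t$ in $F$, let $a'\in G$, and let $\lambda\ge4\tau+2$. If $|G|=2$, assume also that $a=a'$ iff $\lambda$ is even. Then there is a bridge from $(t,a)$ to $(t',a')$ with $\lambda$ levels.*

*Proof.* We grow a tree from the entry, which we regard as *attached by* $a$. Suppose that world $w$ is attached by $c$. For each $b\in G\setminus\{c\}$, create on the next level one world for every atom of $F$ that is $\approx_b$-equivalent to the label of $w$. These worlds are attached by $b$ and form a complete $b$-class with $w$.

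Any label can be repeated on the next level, and any $\approx_b$-step can be made within two levels. Hence, every level $n\ge2\tau-1$ contains all atoms connected to $t$. If $|G|\ge3$, it follows that for each $b\in G$ and each $n\ge2\tau$, every such atom labels a world of level $n$ that is not attached by $b$. If $|G|=2$, then all worlds of a level are attached by the same agent, and the two agents alternate.

For item 1, stop at level $2\tau$. For each $b\in G$, partition by $\approx_b$ the worlds of this level that are not attached by $b$. The labels of each resulting class form a whole $\approx_b$-class of $F$, so the class is complete.

For item 2, grow the first tree to depth $2\tau$. Grow a second tree from $(t',a')$ to depth $\lambda-2-2\tau\ge2\tau$, and number its levels backwards. Perform the final partitioning on the leaves of both trees together. If $|G|=2$, the parity assumption guarantees that all leaves are attached by the same agent. Thus, in either case, every resulting class is complete and contains leaves of both trees. This gives items 4 and 5 of Definition 6 for the leaves. ⊠

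### 8.3. Shortening the Ladders

**Lemma 12.** *If the specification has a realization, then it has a normalized realization in which all tops are at most $B$.*

*Proof.* Choose a realization with as few infinite tops as possible and, subject to this, with the least sum of finite tops. It is normalized. Suppose that some ladder, say ladder $1$, has a top greater than $B$. This ladder is long. Reversing all signs only reverses the inequalities in (R3), so by symmetry we may assume that $\varepsilon_1=1$. In this proof, *layer $n$* is the set $\{h_1=n\}$. We will remove a run of layers and replace it with a shorter one.

*Step 1: Choosing a zone.* Call ladder $i$ *relevant* if $G_i$ meets $G$. By (R2), no relevant $g_i$ decreases from a lower layer to a higher one. Hence, for each of the variables $p_i,q_i$ of a relevant ladder, there is a layer such that the variable is constant below it and constant above it. Flag these layers. Also choose one world of each type that occurs and two witnesses of (R3) for each exclusion, and flag their layers. At most $\tau+2k$ layers are flagged.

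If ladder $1$ has a finite top, then there are $6\tau+6$ consecutive unflagged inner layers. Start with the central $4\tau+6$ of them and extend this interval $\tau$ times by one layer on each side. Some extension adds no new type. Let $[s,s']$ be the interval just before that extension, so that $s'-s\ge4\tau+5$. The *zone* consists of the layers $s-1,\dots,s'+1$.

If the top is infinite, put $s'=\infty$ and let the zone consist of all finite layers from $s-1$ on. Here we choose $s\ge2$ so large that these layers are unflagged and each of their types occurs in infinitely many layers.

In both cases, each type of the zone occurs at a world all of whose neighbors are in the zone. Thus, the set $F$ of these types is closed.

A ladder is *active* if the worlds of the zone are inner for it. Active ladders are long. The height of any other relevant ladder is constant on the zone. Let $I^+$ and $I^-$ be the sets of active ladders with signs $1$ and $-1$, so that $1\in I^+$. Let $g(w)$ be the vector of the values $g_i(w)$ for active $i$, and let $\mathbf 1=(1,\dots,1)$. By Lemma 9, the set
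$$\Lambda=\{g(w)+n\mathbf 1\mid w\text{ is in the zone},\ n\in\mathbb Z\}$$
is a chain. If $s'=\infty$, the same lemma shows that every active $g_i$ is unbounded above on the zone. In that case, $I^-=\varnothing$ and all active heights are infinite on layer $\infty$.

A neighbor $v$ of $w$ is a *descent* of $w$ if $g(v)=g(w)-\mathbf 1$ on the coordinates in $I^+$. It is an *ascent* of $w$ if $g(v)=g(w)+\mathbf 1$ on the coordinates in $I^-$. Every world of the zone has both. Indeed, by (R2) and (H2), we can take the least and the greatest of the neighbors provided by (H3).

*Step 2: Broken classes.* Delete all layers strictly between $s$ and $s'$. The layers up to $s$ form the *lower part* and keep their vectors. The layers from $s'$ on form the *upper part*, where each world $w$ gets the new vector $g(w)-2\cdot\mathbf 1$. Below, $g$ always denotes the old vectors.

A class of an agent in $G$ is *broken* if it has both deleted and retained members. It is either a *lower* class, within layers $s,s+1$, or an *upper* class, within layers $s'-1,s'$. Let $\mathrm{lo}$ and $\mathrm{hi}$ be members of the class with the least and the greatest vector.

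**Claim.** *If $|G|=2$, then in every broken class, $\mathrm{lo}$ is a descent of $\mathrm{hi}$ or $\mathrm{hi}$ is an ascent of $\mathrm{lo}$.*

*Proof of Claim.* Suppose not. Then $I^-\neq\varnothing$, and no member $w$ has a descent or an ascent in this class. So a descent $u$ and an ascent $v$ of $w$ both lie in the other class of $w$ and are neighbors. For $i\in I^+$ and $j\in I^-$, we get
$$g_i(u)=g_i(w)-1,\qquad g_j(u)\ge g_j(v)-1=g_j(w).$$
Thus, $g_i-g_j$ is smaller at $u$ than at $w$. By Lemma 9, it attains at $w$ its maximum over the zone. This holds for all such $i,j$ and all members $w$, so all coordinates of $g(\mathrm{hi})-g(\mathrm{lo})$ are equal. The first coordinate is $1$. Hence, $\mathrm{lo}$ is a descent of $\mathrm{hi}$, a contradiction. ⊠

*Step 3: Repairing the classes.* Let $C$ be a lower broken class of an agent $a$.

If $I^-=\varnothing$, put $\alpha=g(\mathrm{lo})+\mathbf 1$. Replace each deleted member of $C$, of type $t$, with the entry of a fresh cap from $(t,a)$ given by Lemma 11. Give level $n$ of the cap the vector $\alpha+n\mathbf 1$.

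If $I^-\neq\varnothing$, choose a vector $\alpha$ and an old world $w_0$ as follows.

- If $\mathrm{lo}$ is a descent of $\mathrm{hi}$, let $\alpha=g(\mathrm{hi})$ and $w_0=\mathrm{hi}$.
- Otherwise, let $\alpha=g(\mathrm{lo})+\mathbf 1$, and let $w_0$ be an ascent of $\mathrm{lo}$, equal to $\mathrm{hi}$ if possible.

In all cases, including that of caps, $\alpha\in\Lambda$ and
$$g(\mathrm{hi})\le\alpha\le g(\mathrm{lo})+\mathbf 1,\quad\text{with equality on the right for the coordinates in } I^+.\tag{4}$$

Let $w_{n+1}$ be an ascent of $w_n$ in the old model, continuing until layer $s'$ is reached. Then
$$g(w_n)\le\alpha+n\mathbf 1\le g(w_{n+1}),\quad\text{with equality on the left for the coordinates in } I^-.\tag{5}$$
The left inequality follows from the choice of $w_0$ and (H2). The right one is strict on $I^-$, so it holds in all coordinates because $\Lambda$ is a chain.

World $w_0$ is in layer $s$ or $s+1$. By (5), the sequence first reaches layer $s'$ at some index $\ell\ge s'-s-1$. Worlds $w_{\ell-1}$ and $w_\ell$ lie in an upper broken class $C'$ of some agent $a'$.

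If $|G|=2$, then $w_0=\mathrm{hi}$ by the Claim, so $w_1\notin C$. By (H2), no class contains three consecutive worlds of the sequence. Thus, the agents of its steps alternate, and $a'=a$ iff $\ell$ is even.

For each deleted member of $C$, its type $t$ is connected in $F$ to the type $t'$ of $w_\ell$. Since $\ell-2\ge4\tau+2$, Lemma 11 gives a fresh bridge from $(t,a)$ to $(t',a')$ with $\ell-2$ levels. Put its entry into $C$ and its exit into $C'$. Give level $n$ the vector $\alpha+n\mathbf 1$. By (5), the vector of the exit lies between $g(w_{\ell-1})-2\cdot\mathbf 1$ and $g(w_\ell)-2\cdot\mathbf 1$. Also, under the new vectors, $w_\ell$ is an ascent of the exit.

Repair the upper broken classes by the mirror-image construction. It interchanges the two parts, $\mathrm{lo}$ with $\mathrm{hi}$, ascents with descents, and $I^+$ with $I^-$. Now $\alpha$ is $g(\mathrm{lo})$ or $g(\mathrm{hi})-\mathbf 1$, and level $n$ gets the vector $\alpha-(n+2)\mathbf 1$. No caps are needed here because $I^+\ne\varnothing$.

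For each inactive ladder, a new world gets the height that (H1) dictates for its label. For each agent $b\notin G$, redefine $\sim_b$ as the relation $\approx_b$ on labels.

*Step 4: Verification.*

*Condition (R1).* Every deleted member of a broken class was replaced by a world with the same label, and every exit has the label of an old member of its class. The set of all labels is unchanged because the flagged layers remain. Hence, all classes are complete, and Lemma 3 applies.

*Condition (H2).* All vectors in a repaired lower class lie between $g(\mathrm{lo})$ and $\alpha$. This includes the exits of mirror-image bridges, whose vectors lie between those of two old members. So (4) applies. Upper classes are symmetric. Classes inside bridges and caps lie within adjacent levels. Inactive long ladders have constant heights on all these classes.

*Condition (H3).* Consider a bridge or a cap attached to a lower class. Its entry has the descent $\mathrm{lo}$ by (4), and the exit of a bridge has the ascent $w_\ell$. Definition 6 provides all other required descents and ascents. A retained world of the lower part keeps its descents. If it loses an ascent, then by (4) the entry that replaces it is an ascent. The mirror-image cases are symmetric.

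*Condition (R2).* Let the *middle* consist of layer $s$, the new worlds, and layer $s'$ if $s'$ is finite. Its new vectors belong to the chain $\Lambda$. Each of them is greater than or equal to the vector of some world of layer $s$. If $s'$ is finite, each is also less than or equal to the new vector of some world of layer $s'$. For bridges, these bounds follow from (4) and (5). For caps and for the two layers themselves, compare first coordinates, using $s+1+2\tau<s'-2$.

Divide the worlds into three blocks: those below layer $s$, the middle, and the rest. By the bounds above, no relevant ladder has its new signed height decrease from an earlier block to a later one. Within the first and the last block, comparisons are unchanged. In the middle, the vectors form a chain and the inactive relevant heights are constant. This proves (R2) for relevant ladders.

If two ladders share an agent and one is not relevant, then both are short. For them, (R2) depends only on the set of types.

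*Condition (R3).* The chosen witnesses $u,v$ of an exclusion $(a,\rho)$ remain. If $a\notin G$, or if they lie in the same part, their comparisons are unchanged. Otherwise, they lie in different parts. Each relevant signed height in the lower part is at most that in the upper part, both before and after the construction, and ladder $1$ separates the parts strictly. Hence, the required inequalities persist.

*Condition (H1).* Suppose that $s'$ is finite. By (R2), each active $g_i$ can take the lower end of its range only in the first block, and the upper end only in the last. The bounds on the middle show that all inner worlds, including the new ones, stay strictly between the new ends. For $i\in I^-$, add $2$ to coordinate $i$ in all worlds, so that its upper end is again $0$. Now (H1) holds with each active top decreased by $2$. This contradicts the choice of the realization.

Suppose that $s'=\infty$. All active heights of the new worlds are finite and positive, so (H1) holds with the old tops. But the finite heights of ladder $1$ are now bounded. Normalization makes its top finite, which again contradicts the choice of the realization. ⊠

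### 8.4. Final Steps

**Theorem 4.** *Consider the formulae in which the modalities $\mathsf H^*_G$ and $\mathsf S^*_G$ together use at most one group of two or more agents. Each satisfiable formula of this kind, of length $n$, has a model with $2^{n^{O(1)}}$ worlds. Their satisfiability problem is in EXPTIME, and it is EXPTIME-complete if there are at least two agents. In particular, these statements hold for the full two-agent language.*

*Proof.* For the upper bound, we adapt Pratt's elimination method [12]. Go through all choices of

- an output of Lemma 2,
- tops $m_i\le B$,
- a set of formulae $\mathsf N\psi\in\Sigma$,
- for each two ladders that share an agent, a chain in $[-B,B]^2$ that is a union of at most six segments.

There are exponentially many choices.

A *state* consists of an atom with exactly the chosen $\mathsf N$-formulae, integers $0\le h_i\le m_i$, and integers $l_{a,i}\in\{h_i-1,h_i\}$ for $a\in G_i$. We require that the heights satisfy (H1) and that the pairs $(\varepsilon_ih_i,\varepsilon_jh_j)$ belong to the chosen chains. Two states are in the same $a$-class if their atoms are $\approx_a$-equivalent and they have the same numbers $l_{a,i}$. There are exponentially many states, and any set of them satisfies (H2) and (R2).

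Repeatedly remove each state that violates (H3) or lies in an incomplete class. Accept if the remaining atoms are complete for $\mathsf N$, one of them contains $\theta$, and the remaining states include witnesses of (R3).

If the algorithm accepts, then the remaining states form a realization by Lemma 3. By Lemma 2, they give a model of exponential size.

Conversely, suppose that the formula is satisfiable. Take a realization given by Lemmas 2 and 12, and chains given by Lemma 10. (If there are no long ladders, normalization already makes all tops $1$.) Each world determines a state in which $l_{a,i}$ is the least value of $h_i$ in its $a$-class. None of these states is ever removed, so the algorithm accepts.

For the lower bound, we use the EXPTIME-hardness of satisfiability in the basic modal logic with a modality $\Box$ and the universal modality $\mathsf N$ [9]. Let $G=\{a,b\}$ and take fresh variables $t_j$, with indices modulo $3$. Working from the inside out, replace each subformula $\Box\psi$ with a fresh variable $p'$ and add the conjunct
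$$\mathsf N\Big(p'\leftrightarrow\bigwedge_j\big(t_j\to\mathsf K_G(t_{j+1}\to\psi)\big)\Big).$$

A model of the result yields a model of the original formula: let $v$ be a successor of $u$ if they are neighbors and $u\Vdash t_j$, $v\Vdash t_{j+1}$ for some $j$. Conversely, unravel a model of the original formula into a forest, starting from every world. Let $t_j$ record the depth modulo $3$. Let each node form a class with its children, for agent $a$ at even depths and for agent $b$ at odd depths, with all remaining classes singletons. This is a model of the result. ⊠

## 9. Conclusion

We have defined common happiness and common sadness and determined the complexity of their logic for every number of agents greater than one. With one group, long chains of iterated emotions can always be shortened. With two nested groups, the preferences of a shared member can make these chains rigid enough to simulate exponential space and to force infinite models.

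Several questions remain open. We have not given an axiomatization, and our language has no separate common knowledge modality. One could also define common happiness by requiring $\mathsf H_{a_1}\cdots\mathsf H_{a_n}\varphi$ for every sequence of members of the group. For knowledge, this definition agrees with iterating "everyone knows" [7]. That argument uses distribution over conjunction, which happiness lacks, and our theorems do not cover this variant.

## References

[1] C. Adam, A. Herzig, D. Longin, A logical formalization of the OCC theory of emotions, *Synthese* 168 (2009) 201–248.

[2] S. Azimipour, P. Naumov, If you're happy, then you know it: The logic of happiness … and sadness, arXiv:2101.00485 (2021).

[3] K. Chatterjee, L. Doyen, Computation tree logic for synchronization properties, arXiv:1604.06384 (2016).

[4] R. Fagin, J. Y. Halpern, Y. Moses, M. Y. Vardi, *Reasoning about Knowledge*, MIT Press, 1995.

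[5] J. Fan, D. Grossi, B. Kooi, X. Su, R. Verbrugge, Commonly knowing whether, arXiv:2001.03945 (2020).

[6] P. C. Fishburn, *Utility Theory for Decision Making*, Wiley, 1970.

[7] J. Y. Halpern, Y. Moses, Knowledge and common knowledge in a distributed environment, *Journal of the ACM* 37 (1990) 549–587.

[8] J. Y. Halpern, Y. Moses, A guide to completeness and complexity for modal logics of knowledge and belief, *Artificial Intelligence* 54 (1992) 319–379.

[9] E. Hemaspaandra, The price of universality, *Notre Dame Journal of Formal Logic* 37 (1996) 174–203.

[10] P. Jančar, Z. Sawa, A note on emptiness for alternating finite automata with a one-letter alphabet, *Information Processing Letters* 104 (2007) 164–167.

[11] E. Lorini, F. Schwarzentruber, A logic for reasoning about counterfactual emotions, *Artificial Intelligence* 175 (2011) 814–847.

[12] V. R. Pratt, Models of program logics, in: *20th Annual Symposium on Foundations of Computer Science*, 1979, pp. 115–122.

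[13] M. Reynolds, The complexity of temporal logic over the reals, *Annals of Pure and Applied Logic* 161 (2010) 1063–1096.

[14] A. Rubinstein, The electronic mail game: Strategic behavior under "almost common knowledge", *American Economic Review* 79 (1989) 385–391.

[15] C. von Scheve, S. Ismer, Towards a theory of collective emotions, *Emotion Review* 5 (2013) 406–413.
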